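# The Memory of Decrement Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decrement operators of Sauerwald and Beierle remove a belief in several steps and are characterised by total preorders on worlds. We ask whether a well-chosen operator could store much less than such a preorder. We work with $N$ worlds and arbitrary input formulas, and we require the progress postulate (DR12) only for believed inputs. We prove that every such operator, started in any consistent state with ranks $\kappa$, reaches at least $N^{-o(N)}\prod_\omega(1+\kappa(\omega))$ distinguishable states. An operator with one counter per world reaches at most $\prod_\omega(1+\kappa(\omega))$. Thus counters are optimal for every initial state, up to $o(N\log N)$ bits. From a linear order, every such operator reaches $(N!)^{1-o(1)}$ distinguishable states that have the same beliefs. Without (DR12), a gradual contraction needs only two states per belief set.

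## 1 Introduction

An agent that changes her beliefs repeatedly has to remember something besides the beliefs themselves. The AGM theory [1] describes a single change. For sequences of revisions, Darwiche and Pearl [2] moved from belief sets to epistemic states, each equipped with a plausibility preorder on the worlds. Konieczny and Pino Pérez developed the corresponding theory of iterated contraction [5], as well as a gradual form of revision called improvement [4].

Sauerwald and Beierle [9] introduced decrement operators as a gradual form of contraction and as a building block for models of forgetting. Their representation theorem again equips each state with a total preorder. On $N$ worlds, a preorder takes about $N\log N$ bits, whereas a belief set takes $N$ bits. The theorem does not say whether the additional bits are needed. For iterated contraction they are not: under natural contraction [8], the initial preorder and the current beliefs determine the current preorder. The decrement postulates leave much freedom, so one might hope for a similarly economical decrement operator.

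The closest earlier work concerns the sets of states on which operators can be defined, called epistemic spaces by Schwind, Konieczny and Pino Pérez [12]. Sauerwald and Thimm [10] characterise the spaces that admit AGM contraction. One state per belief set suffices there, and iteration postulates are left for future work. Liberatore compares four data structures for preorders [6] and studies which preorders particular revision operators can reach [7]. Schwind et al. [11] give complexity bounds for inference under soft improvement. To our knowledge, no bound beyond the number of reachable belief sets has been shown for all decrement operators.

We determine the required memory up to $o(N\log N)$ bits. The progress postulate (DR12) of [9] can be contradictory for inputs that are not believed, so we impose it only for believed inputs. This enlarges the class to which the lower bounds apply. For finite signatures and consistent states, our contributions are:

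- A lower bound for every operator of this class and every initial state. It matches the memory of one counter per world up to $o(N\log N)$ bits.
- A bound on the number of states that is sharp up to a factor $1+o(1)$ when the number of layers is fixed and the layers above the lowest become large.
- A gradual operator with two reachable states per belief set that satisfies all the semantic postulates except (DR12).

Section 2 fixes the notation. Section 3 defines the class of operators and gives the upper bound. Section 4 presents the lower bounds, Section 5 isolates the role of (DR12), and Section 6 concludes. All proofs are in the appendix.

## 2 Background

Let $\Sigma$ be a finite propositional signature, $\Omega$ its set of worlds, and $N=|\Omega|$. The set of models of $\alpha$ is $[\![\alpha]\!]$. Every subset of $\Omega$ has this form. Logarithms are binary unless a base is shown.

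For a total preorder $\le$ on $\Omega$, we write $<$ for its strict part and $\simeq$ for its equivalence, whose classes are the *layers*. We write $x\ll y$ if $x<y$ and no world lies strictly between them.

### 2.1 Epistemic States and Ranks

Each epistemic state $\Psi$ has a belief set $\mathrm{Bel}(\Psi)$ with models $[\![\Psi]\!]$. Throughout, belief sets are consistent. A belief change operator $\circ$ maps a state and a formula to a state.

A *strong faithful assignment* [4] gives each state a total preorder $\le_\Psi$ whose lowest layer is $[\![\Psi]\!]$. In addition, replacing inputs by equivalent ones must not change the preorder reached by a sequence of changes. The *rank* $\kappa_\Psi(x)$ is the number of layers of $\le_\Psi$ strictly below $x$.

### 2.2 Decrement Operators

Theorem 2 of [9] characterises decrement operators by the existence of a strong faithful assignment with the following properties.

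The first is *decrement success*. For $\alpha\not\equiv\top$, some number $n\ge0$ of applications of $\alpha$ leads from $\Psi$ to a state in which $\alpha$ is not believed, and for the least such $n$,
$$[\![\Psi\circ^n\alpha]\!]=[\![\Psi]\!]\cup\min([\![\neg\alpha]\!],\le_\Psi).$$

For the others, write $\le$ for $\le_\Psi$ and $\le'$ for $\le_{\Psi\circ\alpha}$, and let $x\models\neg\alpha$ and $y\models\alpha$.

- **(DR8)** $\le$ and $\le'$ agree on $[\![\alpha]\!]$.
- **(DR9)** $\le$ and $\le'$ agree on $[\![\neg\alpha]\!]$.
- **(DR10)** If $x\le y$, then $x\le' y$.
- **(DR11)** If $x<y$, then $x<'y$.
- **(DR12)** If $y\ll x$, then $x\le' y$.
- **(DR13)** If $\kappa_\Psi(y)=0$, then $y\le' x$.

We work directly with these semantic conditions. A step with input $\alpha$ is said to *promote* the worlds in $[\![\neg\alpha]\!]$.

## 3 Guarded Decrement Operators

We first explain why (DR12) needs a restriction.

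**Proposition 1.** *If $2\le|[\![\Psi]\!]|<N$, then for some $\alpha\notin\mathrm{Bel}(\Psi)$ no total preorder $\le'$ satisfies (DR9), (DR12) and (DR13).*

**Definition 1 (Guarded Decrement Operator).** A belief change operator is a *guarded decrement operator* if it has a strong faithful assignment that satisfies decrement success, (DR8)–(DR11) and (DR13), and satisfies (DR12) whenever $\alpha\in\mathrm{Bel}(\Psi)$.

Lower bounds for this class also hold under the original conditions, and under any repair of (DR12) that keeps it for believed inputs.

*Example 1.* Table 1 shows two admissible responses to the input $a$. The operator $\circ_1$ moves each counter-model down by one layer, and $a$ is still believed. The operator $\circ_2$ moves the counter-models as far as it can and completes the contraction at once.

| Rank | $\Psi$ | $\Psi\circ_1a$ | $\Psi\circ_2a$ |
|---|---|---|---|
| 3 | $\bar a\bar b$ | | |
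| 2 | $\bar ab$ | $\bar a\bar b$ | $a\bar b$ |
| 1 | $a\bar b$ | $a\bar b,\ \bar ab$ | $\bar a\bar b$ |
| 0 | $ab$ | $ab$ | $ab,\ \bar ab$ |

*Table 1. A slow and a fast decrement.*

We measure memory by counting the preorders that an agent may come to hold.

**Definition 2.** Let $\mathrm{Reach}(\Psi)$ be the set of preorders of the states $\Psi\circ\alpha_1\circ\dots\circ\alpha_n$, for all $n\ge0$ and all formulas $\alpha_i$. Let
$$P(\Psi)=\prod_{x\in\Omega}\bigl(1+\kappa_\Psi(x)\bigr).$$

By decrement success, $x\le_\Psi y$ holds exactly if $x$ is a model of the beliefs once $\neg(x\vee y)$ has been removed. So states with different preorders can be told apart by giving inputs and observing beliefs. Every implementation therefore needs at least $\log|\mathrm{Reach}(\Psi)|$ bits of writable memory, even if the initial state is built into it.

For the upper bound we use a known operation. It is the improvement by $\neg\alpha$ of Konieczny and Pino Pérez [4], switched off when $\alpha$ is not believed.

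**Definition 3 (Counter Operator).** The states are the total preorders. If $\alpha$ is not believed, the state is unchanged. Otherwise, one is subtracted from the rank of each counter-model of $\alpha$, and the worlds are ordered by the resulting numbers.

**Proposition 2.** *The counter operator is a guarded decrement operator, and it reaches at most $P(\Psi)$ states from $\Psi$.*

## 4 Lower Bounds

We begin with states whose layers are large. For these, the bound $P(\Psi)$ is almost exact.

**Theorem 1 (Lower Bound: Large Layers).** *Let $\circ$ be a guarded decrement operator. Suppose that $\le_\Psi$ has the layers $L_0<\dots<L_h$, and that each of $L_1,\dots,L_h$ has at least $s$ worlds. Then*
$$|\mathrm{Reach}(\Psi)|\ge\bigl(1-h(h+1)e^{-s/(h+1)}\bigr)P(\Psi).$$

The main result makes no assumption on the layers.

**Theorem 2 (Lower Bound: Arbitrary States).** *For every $\varepsilon>0$ there is $N_0$ such that, whenever $N\ge N_0$, every guarded decrement operator and every state $\Psi$ satisfy*
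$$|\mathrm{Reach}(\Psi)|\ge N^{-\varepsilon N}P(\Psi).$$

By Proposition 2, the least memory needed for a given initial preorder is therefore
$$\sum_{x\in\Omega}\log\bigl(1+\kappa_\Psi(x)\bigr)-o(N\log N)$$
bits, uniformly in the preorder. For a linear order we have $P(\Psi)=N!=N^{N-o(N)}$. As there are at most $2^N$ belief sets, we obtain:

**Corollary 1.** *If $\le_\Psi$ is linear, then every guarded decrement operator reaches at least $(N!)^{1-o(1)}$ different preorders with one and the same belief set.*

There are at most $N^N$ total preorders altogether. Hence, from a linear order, no guarded decrement operator saves a constant fraction of the bits needed to store an arbitrary preorder.

Example 1 shows the difficulty in proving Theorem 2. A slow operator may need about $N$ steps to move one set of worlds past another. A fast operator may give up a belief at every step, so that nothing is left after $N-1$ steps. An arbitrary operator can combine the two behaviours, and it can overshoot in order to make different histories end in the same state.

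The proof sets aside $o(N)$ worlds, which keep the inputs believed. It cuts the other worlds into intervals and mixes each interval by a fixed number of sequences of nested inputs. The key lemma shows that, whatever the operator does, most groups of neighbouring worlds are scattered over their interval. The subinterval in which a world ends then records information about the inputs. Repeating this inside the subintervals accumulates almost all of the claimed bits.

## 5 Gradual Contraction without (DR12)

The lower bounds disappear if (DR12) is dropped, even when contraction still takes several steps.

**Proposition 3.** *For every $r\ge1$ there is an operator with a strong faithful assignment that satisfies decrement success, (DR8)–(DR11) and (DR13), and has the following property. Every total preorder belongs to a state $\Psi$ such that*

1. *removing a non-tautological belief from $\Psi$ takes exactly $r$ steps, and*
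2. *at most $r$ states with any given belief set are reachable from $\Psi$.*

With $r=2$, one bit of writable memory besides the belief set suffices. Adding (DR12) for believed inputs raises this to $(1-o(1))N\log N$ bits when the initial order is linear.

## 6 Discussion and Future Work

The conditions in the representation theorem of [9] constrain each step only locally. Over many steps, they force every operator to use as much memory as one counter per world, up to $o(N\log N)$ bits. A model of forgetting that is meant to save substantially more must weaken these conditions or restrict its inputs. The counting arguments use neither (DR13) nor decrement success.

Two questions remain open. First, the error term in Theorem 2 can exceed the main term when the average of $\log(1+\kappa_\Psi)$ is $o(\log N)$, and Theorem 1 covers only part of that range. We do not know whether $N^{-\varepsilon N}$ can be replaced by $2^{-O(N)}$. Second, our inputs describe arbitrary sets of worlds and may be exponentially long in $|\Sigma|$. The memory needed when all inputs are short is a separate problem.

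## References

1. C. E. Alchourrón, P. Gärdenfors, D. Makinson. On the logic of theory change: Partial meet contraction and revision functions. *J. Symb. Log.* 50(2):510–530, 1985.
2. A. Darwiche, J. Pearl. On the logic of iterated belief revision. *Artif. Intell.* 89:1–29, 1997.
3. D. E. Knuth. *The Art of Computer Programming*, vol. 3, 2nd ed., Section 5.3.4. Addison-Wesley, 1998.
4. S. Konieczny, R. Pino Pérez. Improvement operators. *KR 2008*, 177–187.
5. S. Konieczny, R. Pino Pérez. On iterated contraction: Syntactic characterization, representation theorem and limitations of the Levi identity. *SUM 2017*, 348–362.
6. P. Liberatore. Representing states in iterated belief revision. arXiv:2305.09200.
7. P. Liberatore. Iterated belief revision: From postulates to abilities. arXiv:2507.02319.
8. R. Ramachandran, A. C. Nayak, M. A. Orgun. Three approaches to iterated belief contraction. *J. Philos. Log.* 41:115–142, 2012.
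9. K. Sauerwald, C. Beierle. Decrement operators in belief change. arXiv:1905.08347.
10. K. Sauerwald, M. Thimm. The realizability of revision and contraction operators in epistemic spaces. arXiv:2407.20918.
11. N. Schwind, S. Konieczny, J.-M. Lagniez, P. Marquis. On computational aspects of iterated belief change. *IJCAI 2020*, 1770–1776.
12. N. Schwind, S. Konieczny, R. Pino Pérez. On the representation of Darwiche and Pearl's epistemic states for iterated belief revision. *KR 2022*, 320–330.

## A Proofs

We prove the three propositions and Theorem 1 first, followed by the lemmas that lead to Theorem 2.

*Proof of Proposition 1.* Take distinct worlds $x,y$ of rank 0 and a world $z$ of rank 1, and let $[\![\neg\alpha]\!]=\{x,z\}$. Then (DR9) gives $x<'z$, (DR12) gives $z\le'y$, and (DR13) gives $y\le'x$. This is a contradiction. ∎

*Proof of Proposition 2.* The operator depends only on the models of its input. Leaving the state unchanged satisfies (DR8)–(DR11) and (DR13). If $\alpha$ is believed, its counter-models have positive rank. The new numbers are then non-negative, and (DR8)–(DR13) follow by comparing them.

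Suppose the lowest counter-models have rank $r\ge1$. After one step they have rank $r-1$. The lowest layer changes only if $r=1$, and then it gains exactly these worlds. This gives decrement success.

Finally, the new rank of a world is at most its new number. So ranks never increase, and at most $P(\Psi)$ rank functions are reachable. ∎

*Proof of Proposition 3.* A state is a total preorder together with a number in $\{0,\dots,r-1\}$. Tautologies and inputs that are not believed change nothing. Any other input $\alpha$ increases the number modulo $r$. When the number returns to 0, natural contraction is applied: $\min([\![\neg\alpha]\!],\le)$ joins the lowest layer, and all other worlds keep their relative order.

Both kinds of step satisfy (DR8)–(DR11) and (DR13). Decrement success holds by construction, and removal takes $r$ steps if the number is 0. In every reachable state, the worlds outside the lowest layer are ordered as they were initially. So the belief set and the number determine the state. ∎

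From now on, $\circ$ is a guarded decrement operator. We specify an input by the set it promotes.

**Lemma 1.** *Suppose that, during a sequence of steps, $x$ is promoted whenever $y$ is. Then each of the relations $x\le y$ and $x<y$ persists once it holds. In particular, worlds promoted in the same steps keep their relative order.*

*Proof.* Apply (DR8)–(DR11) to each step. ∎

*Proof of Theorem 1.* There are $P(\Psi)$ maps $\tau:\Omega\to\mathbb N_0$ with $\tau\le\kappa_\Psi$. The fraction of them that omit a given value on $L_i$, for $i\ge1$, is at most $e^{-s/(h+1)}$. Hence all but a fraction $h(h+1)e^{-s/(h+1)}$ satisfy $\tau(L_i)=\{0,\dots,i\}$ for every $i$.

Fix such a map and put $A_r=\{x:\tau(x)\ge r\}$. Promote $A_1,\dots,A_h$ in turn. We show that the final preorder determines $\tau$.

Before step $r$, the worlds of $A_{r-1}$ are ordered as in $\Psi$. One of them lies in $L_{r-1}$, and it is strictly below all of $A_r$. So the input is believed. Moreover, every world of $A_r$ is tied with a world of its original layer that has value $r-1$. So every current layer contains a world that is not promoted.

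Let $x,y$ lie in the same original layer, with $\tau(x)\ge r$ and $\tau(y)=r-1$. Before step $r$ we have $z\ll x\simeq y$ for some $z\notin A_r$. After it, (DR12) and (DR8) give $x\le z<y$, and $x<y$ persists. Thus the final preorder splits $L_i$ into exactly $i+1$ classes, with values $i,i-1,\dots,0$ from the bottom up. ∎

### Ladders and sweeps

A *ladder* for $X\subseteq\Omega$ is a non-empty set $C$ of worlds with distinct positive ranks, all strictly below all worlds of $X$. An *$X$-step with $A\subseteq X$* promotes $C\cup A$ and then deletes the lowest world from $C$.

The input of an $X$-step is believed, so (DR12) applies. By Lemma 1, the remainder of $C$, if non-empty, is again a ladder. Its ranks are positive because it stays strictly above the deleted world.

A *run* is a sequence of $X$-steps in which we may also delete further ladder worlds. Its *cost* is the total number of deleted worlds. In Lemmas 2–5 we assume that the ladder is never exhausted.

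The next lemma is a version of the familiar pipelining argument for odd–even transposition sort (cf. [3]).

**Lemma 2.** *Let $y\in A\subseteq X$, and let $w\notin A$ lie strictly above the ladder, with $w<y$. Among the worlds $z$ with $w\le z\le y$, let those in $A$ occupy $p$ layers and the others $q$ layers. Then $y\le w$ holds after $p+q-1$ $X$-steps with $A$.*

*Proof.* Choose representatives $y_1<\dots<y_p=y$ in $A$ and $w_1>\dots>w_q=w$ outside $A$. We show by induction on $i+j$ that $y_i\le w_j$ holds after $i+j-1$ steps. By Lemma 1 it then persists.

Suppose that $w_j<z<y_i$ after $i+j-2$ steps. Worlds of the initial ladder stay below $w$, so $z$ is not one of them.

- Let $z\in A$. Then initially either $z<w$, or $z\simeq y_{i'}$ for some $i'<i$. Lemma 1 or the induction hypothesis gives $z\le w_j$ now, a contradiction.
- Let $z\notin A$. Then initially either $y<z$, or $z\simeq w_{j'}$ for some $j'<j$. In the same way $y_i\le z$ now, a contradiction.

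So after $i+j-2$ steps, either $y_i\le w_j$ or $w_j\ll y_i$. Apply (DR10) or (DR12). ∎

Let $\tau:X\to\{0,\dots,H-1\}$, and let $d\ge1$ be an integer. The *sweep* $(\tau,d)$ consists of the phases $t=1,\dots,H-1$. Phase $t$ makes $2d+2$ $X$-steps with $\{x:\tau(x)\ge t\}$. The cost is at most $4dH$.

**Lemma 3.** *Let the sweep $(\tau,d)$ lead from $\Phi$ to $\Phi'$. Let $u,v,y\in X$ satisfy*
$$\tau(u)=\tau(v)<\tau(y),\qquad u\le_\Phi v,\qquad y\le_\Phi v,\qquad\kappa_\Phi(v)-\kappa_\Phi(u)\le d.$$
*Then $y\le_{\Phi'}u$ or $\kappa_{\Phi'}(y)<\kappa_{\Phi'}(v)-d$.*

*Proof.* Let $\Theta$ be the state at the start of phase $\tau(u)+1$, and let $A$ be the subset of $X$ promoted in that phase. Let $R$ consist of all worlds outside $A$ and outside the current ladder. By Lemma 1, $\Theta$ agrees with $\Phi$ on $A\cup\{u,v\}$, and with $\Phi'$ on $R$.

Let $w$ be a highest element, in $\Phi'$, of
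$$\{u\}\cup\{z\in R:\kappa_{\Phi'}(z)<\kappa_{\Phi'}(v)-d\}.$$
It suffices to show $y\le_{\Phi'}w$. As $w$ is not promoted again, this is clear if $y\le_\Theta w$.

Otherwise, consider the worlds $z$ with $w\le_\Theta z\le_\Theta y$. They satisfy $u\le_\Theta z\le_\Theta v$. Those in $A$ occupy at most $d+1$ layers, by the assumption on $\Phi$. Those in $R$ are tied with $w$ or have a $\Phi'$-rank between $\kappa_{\Phi'}(v)-d$ and $\kappa_{\Phi'}(v)$. So they occupy at most $d+2$ layers. By Lemma 2, $y\le w$ holds at the end of the phase, and it persists. ∎

An ordered partition of $X$ into *bins* is *compatible* with a state if $x\le y$ whenever $x$ is in an earlier bin than $y$. Ties may hide such a partition. The next lemma makes it visible.

**Lemma 4.** *Given a compatible partition into $J$ bins, there are a run of cost at most $2J$ and a set $D\subseteq X$ with $|D|\le J$ such that, after the run, $x<y$ for all $x,y\in X\setminus D$ with $x$ in an earlier bin than $y$.*

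*Proof.* Start with $D=\emptyset$ and treat the $J-1$ boundaries in turn. Let $U$ and $V$ be the parts of $X\setminus D$ before and after the current boundary. If no world of $U$ is tied with a world of $V$, do nothing.

Otherwise, let $x_0\in U$ be such a world. Then $x\le x_0\le y$ for all $x\in U$ and $y\in V$. Choose $z\ll x_0$. Delete $z$ from the ladder if it belongs to it, and add $z$ to $D$ if $z\in X$. Make one $X$-step with $U\setminus\{z\}$.

By (DR9), (DR12) and (DR8), we now have $x\le x_0\le z<y$ for all $x\in U\setminus\{z\}$ and $y\in V$. By Lemma 1, the weak and strict relations across the other boundaries persist on $X\setminus D$. ∎

### Mixing

We now define a *stage*, which refines a compatible partition. Fix integers $k,\Lambda\ge2$ and $d_1,\dots,d_k\ge1$, and put $Q=\Lambda^{1+2+\dots+k}$. Let $X$ be partitioned into $J$ bins of size $s$, compatibly with a state $\Phi_0$. Put
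$$\lambda_i=s/\Lambda^{i+1},$$
and assume that $\lambda_k$ is a multiple of $Q$ and at least $4Q$.

Fix a linear order $\prec_0$ on $X$ that lists the bins in order and along which the $\Phi_0$-ranks do not decrease. Cut each bin into *blocks* of $Q$ consecutive worlds. A *type* is a tuple $(t_1,\dots,t_k)$ with $0\le t_i<\Lambda^i$, so there are $Q$ types. A *labelling* assigns the types bijectively to the worlds of each block.

Given a labelling, perform the sweeps $(\tau_i,d_i)$ for $i=1,\dots,k$, where
$$\tau_i(x)=(J-a)\Lambda^i+t_i(x)\qquad\text{for $x$ in the $a$-th bin.}$$
Let $\Phi_i$ be the state after sweep $i$. Define the linear order $\prec_i$ on $X$ by increasing $\Phi_i$-rank. Break ties by putting larger values of $\tau_i$ first, and remaining ties by $\prec_{i-1}$.

The *outcome* of the stage is the ordered partition of $X$ into $\prec_k$-intervals of size $\lambda_k$. It is compatible with $\Phi_k$.

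An *$i$-cell* is the set of all worlds in one block with given values $t_1,\dots,t_i$. We use three facts.

- **(F1)** The bins are intervals of every $\prec_i$, in their original order.
- **(F2)** The orders $\prec_{i-1}$ and $\prec_i$ agree on worlds with the same $t_i$. Hence $\prec_i$ lists the worlds with given $t_1,\dots,t_i$ block after block.
- **(F3)** For each $0\le t<\Lambda^i$, a $\prec_{i-1}$-interval $I$ contains at least $(|I|-2Q)/\Lambda^i$ worlds with $t_i=t$.

The first two follow from Lemma 1 and the rule for ties. For (F3), note that by (F2) the interval $I$ cuts at most two $(i-1)$-cells for each tuple $t_1,\dots,t_{i-1}$. These cells contain at most $2Q$ worlds in total. In a complete $(i-1)$-cell, all values of $t_i$ are equally frequent.

Let $x^+$ be the world with the type of $x$ in the next block of the same bin. Call $x$ *good* if $x^+$ exists and the following holds for all $1\le i\le k$ and $f\in\{i-1,i\}$: the world $x^-$ standing $2\lambda_i$ places before $x$ in $\prec_f$ exists, lies in the bin of $x$, and satisfies
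$$\kappa_{\Phi_f}(x^+)-\kappa_{\Phi_f}(x^-)\le d_i.\tag{1}$$
The other worlds of $X$ are *bad*.

**Lemma 5 (Mixing).** *For every labelling, each bin of the outcome contains at most $g=3\cdot2^kQ\Lambda^{1-k}$ good worlds of any one block.*

*Proof.* Fix a block $Y$. For a $\prec_i$-interval $Z$ inside the bin of $Y$, let $\mu_i(Z)$ be the fraction of the $i$-cells of $Y$ that have a good world in $Z$. We prove
$$\mu_i(Z)\le\Gamma_i\frac{|Z|}{s}+\Lambda^{-i},\qquad\text{where }\Gamma_i=3(2^i-1)\Lambda^2.\tag{2}$$
The $k$-cells are single worlds, so the case $i=k$ and $|Z|=\lambda_k$ gives the lemma.

For $i=0$ the claim is trivial. Let $i\ge1$, write $K=\Lambda^i$ and $\lambda=\lambda_i$, and suppose first that $|Z|\le\lambda$. For each $t$ such that $Z_t=\{x\in Z:t_i(x)=t\}$ is non-empty, let $I_t$ be the smallest $\prec_{i-1}$-interval containing $Z_t$. By (F2), $Z_t$ consists of all worlds of $I_t$ with $t_i=t$. Call $t$ *wide* if $|I_t|>\lambda$, and *narrow* otherwise.

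*Wide values.* By (F3) and $\lambda\ge4Q$, we have $|I_t|\le2K|Z_t|$. Also $\Lambda^{1-i}\le\Lambda^2|I_t|/s$. By induction, the $i$-cells with $t_i=t$ contribute at most
$$\frac{\mu_{i-1}(I_t)}{K}\le(\Gamma_{i-1}+\Lambda^2)\frac{|I_t|}{Ks}\le2(\Gamma_{i-1}+\Lambda^2)\frac{|Z_t|}{s}$$
to $\mu_i(Z)$. So the wide values together contribute at most $2(\Gamma_{i-1}+\Lambda^2)|Z|/s$.

*Narrow values.* Let $t$ be narrow and let $x\in Z_t$ be good. We claim that no world $y$ in the $(i-1)$-cell of $x$ with $t_i(y)>t$ belongs to $Z$.

The $\lambda$ worlds immediately before $I_t$ in $\prec_{i-1}$ are among the $2\lambda$ worlds before $x$, which exist and lie in the bin of $x$. By (F3), they include a world $u$ with $t_i(u)=t$. We have $u\notin Z$ and $u\prec_ix$, so $u$ precedes all of $Z$ in $\prec_i$.

Put $v=x^+$. By (F2), both $x$ and $y$ precede $v$ in $\prec_{i-1}$, and hence so does $u$. Together with (1) for $f=i-1$, this shows that $u,v,y$ satisfy the assumptions of Lemma 3 for sweep $i$. There are two cases.

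- If $y\le_{\Phi_i}u$, then $y\prec_iu$ by the rule for ties. So $y\notin Z$.
- If $\kappa_{\Phi_i}(y)<\kappa_{\Phi_i}(x^+)-d_i$, then (1) for $f=i$ puts $y$ more than $2\lambda$ places before $x$ in $\prec_i$. Since $|Z|\le\lambda$, again $y\notin Z$.

This proves the claim. Each $(i-1)$-cell of $Y$ therefore contributes for at most one narrow value, so the narrow values together contribute at most $1/K$.

Finally, cut an arbitrary $Z$ into at most $|Z|/\lambda+1$ intervals of size at most $\lambda$. Since $1/(K\lambda)=\Lambda/s$, adding their bounds gives
$$\mu_i(Z)\le(2\Gamma_{i-1}+2\Lambda^2+\Lambda)\frac{|Z|}{s}+\Lambda^{-i}.$$
This implies (2), because $\Gamma_i=2\Gamma_{i-1}+3\Lambda^2$. ∎

### Counting

Fix integers $k,c\ge2$, and let $N$ tend to infinity. Put
$$B=\lceil N^{1/c}\rceil,\qquad\gamma=2c/k+2k^2+6k+3.$$
All asymptotic estimates below are uniform in the operator and in the states and sets involved.

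**Lemma 6.** *Let $\delta=\delta(N)\to0$, and let $1\le j\le c$ with $B^{j-1}\le N$. Suppose that $X$ has a ladder of more than $B^{j-1}$ worlds. Suppose also that after every run of cost at most $B^{j-1}$, including the empty run, at most $\delta N$ worlds of $X$ have rank at least $B^{j+1}$. Then these runs produce at least*
$$B^{(j-\gamma)|X|}\,N^{-o(N)}$$
*different preorders on $X$.*

*Proof.* We may assume $j>\gamma$. Discard fewer than $B^{j-2}\le N/B$ worlds, so that $n=|X|$ becomes a multiple of $B^{j-2}$. This changes the claimed bound by a factor $N^{o(N)}$, and we may assume $n>0$.

*Parameters and cost.* Let $\Lambda=B^4$, so that $Q=B^{2k(k+1)}$. Starting with the single bin $X$, perform
$$S=\left\lfloor\frac{j-2k(k+1)-3}{4(k+1)}\right\rfloor$$
stages, and then apply Lemma 4.

A stage turns $J$ bins into $J'=J\Lambda^{k+1}$ bins. Throughout, $QJ'$ is a power of $B$ that is at most $B^{j-3}$. So $\lambda_k=n/J'$ is a positive multiple of $BQ$, as a stage requires when $B\ge4$. In a stage with $J$ bins we use the positive integers
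$$d_i=\frac{B^{j+2}}{J\Lambda^{i+1}}.$$
Each sweep costs at most $4d_iJ\Lambda^i=4B^{j-2}$, and there are at most $c/4$ sweeps. The total cost is at most $cB^{j-2}+2B^{j-3}$, which is below $B^{j-1}$ for large $N$.

*Few worlds are bad.* Fix a stage, a labelling, and a pair $i,f$ from the definition of good worlds. For at most $J(Q+2\lambda_i)\le3n/B$ worlds $x$, one of $x^+$ and $x^-$ does not exist in the bin. For at most $\delta N$ further worlds, $x^+$ has $\Phi_f$-rank at least $B^{j+1}$.

For a given integer $r$, the inequalities $\kappa_{\Phi_f}(x^-)\le r<\kappa_{\Phi_f}(x)$ hold for at most $2\lambda_i$ worlds $x$. By (F2), the inequalities $\kappa_{\Phi_f}(x)\le r<\kappa_{\Phi_f}(x^+)$ hold for at most one world of each type. So the left side of (1), summed over the remaining worlds, is at most $(2\lambda_i+Q)B^{j+1}$. Therefore (1) fails for at most
$$3\lambda_iB^{j+1}/d_i=3n/B$$
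of them. Altogether, at most $2k(\delta+6/B)N=o(N)$ worlds are bad.

*A stage has many outcomes.* There are $(Q!)^{n/Q}\ge(Q/e)^n$ labellings. Given its outcome, a labelling is determined by the following data.

1. The number of worlds of each type in each new bin. There are at most $(N+1)^{QJ'}=N^{o(N)}$ possibilities. By (F2), these numbers determine, for each block and type, the new bin containing the world of that block and type.
2. The set of bad worlds and their types. There are at most $2^NQ^{o(N)}=N^{o(N)}$ possibilities. This also determines which types in each block belong to good worlds.
3. The type of each good world. Its block and its new bin are known, so items 1 and 2 leave at most $g$ candidates, by Lemma 5.

Hence the number of outcomes is at least
$$\left(\frac{Q}{eg}\right)^nN^{-o(N)}=\Lambda^{(k-1)n}N^{-o(N)}.$$

*Combining the stages.* For each outcome, choose one labelling that produces it, and continue from the resulting state. By (F1), an outcome determines the preceding partition. So we obtain at least $B^{4(k-1)Sn}N^{-o(N)}$ different final partitions, and
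$$4(k-1)S\ge\frac{k-1}{k+1}\bigl(j-2k(k+1)-3\bigr)-4(k-1)\ge j-\gamma.$$

The final bins have a known size, and their number $J$ is $o(N)$. After Lemma 4 has been applied, the partition is determined by the preorder on $X$, the set $D$, and the bins of the worlds in $D$. So each preorder on $X$ arises from at most $(N^2+1)^J=N^{o(N)}$ partitions. ∎

To apply Lemma 6, we must prevent the operator from inflating ranks by creating new layers. We do so by starting from a reachable state in which the ranks are already about as large as they can become.

*Proof of Theorem 2.* Choose $k$ and then $c$ so large that
$$\frac{\gamma+1}{c}=\frac2k+\frac{2k^2+6k+4}{c}<\varepsilon.$$
Let $\rho=\lceil\log N\rceil$ and $M=\lceil\log\log N\rceil$. For large $N$ we have $\rho\ge10$ and $\rho^M\le B$. For $0\le m\le M$ and $1\le j\le c$, put
$$\theta_{m,j}=B^j/\rho^m,\qquad\text{so that}\quad B^{j-1}\le\theta_{m,j}\le B^j.$$

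*The starting state.* The *$m$-level* of $x$ in $\Phi$ is the number of $j\in\{1,\dots,c\}$ with $\theta_{m,j}\le\kappa_\Phi(x)$. Let $W_m$ be the largest sum of the $m$-levels of all worlds in a state reachable from $\Psi$. Then $0\le W_0\le\dots\le W_M\le cN$. So some $m<M$ satisfies
$$W_{m+1}\le W_m+cN/M.\tag{3}$$
Fix this $m$ and a reachable state $\Psi^*$ that attains $W_m$.

*The ladders.* Below, $j$ ranges over the positive $m$-levels that occur in $\Psi^*$. For each of them $\theta_{m,j}<N$, and all ranks below $\theta_{m,j}$ occur. Choose a set $C_j$ of $2\lceil\theta_{m+1,j}\rceil$ worlds with distinct ranks in $[\theta_{m,j}/2,\theta_{m,j})$. This is possible because $\theta_{m,j}=\rho\,\theta_{m+1,j}$ and $\rho\ge10$. The sets $C_j$ are disjoint and contain at most $4cN/\rho$ worlds in total.

Let $X_j$ consist of the worlds of $m$-level $j$ that lie in none of these sets. Then $C_j$ is a ladder for $X_j$, and
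$$\sum_jj|X_j|\ge W_m-4c^2N/\rho.\tag{4}$$

Starting from $\Psi^*$, treat the sets $X_j$ one after another, each by a run of cost at most $B^{j-1}$. A run for $X_j$ promotes no world of rank 0 and no world of $C_{j'}\cup X_{j'}$ for $j'\ne j$. By (DR8), it preserves the other ladders and the preorders on the other sets $X_{j'}$.

*Ranks stay bounded.* Let $\Phi$ be any state that occurs in such a process. Each $C_j$ still has at least $\theta_{m+1,j}$ worlds. So every world of $X_j$ has $(m+1)$-level at least $j$ in $\Phi$.

Let $E$ count, over all $j$, the worlds of $X_j$ with $\Phi$-rank at least $B^{j+1}$. For such a world $j<c$, because ranks are below $N\le B^c$. Its $(m+1)$-level is therefore at least $j+1$. Hence $W_{m+1}\ge\sum_jj|X_j|+E$, and (3) and (4) give
$$E\le(c/M+4c^2/\rho)N.$$
So Lemma 6 applies to each $X_j$ with $\delta=c/M+4c^2/\rho$, whichever runs were chosen before.

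*The count.* For each $X_j$ in turn, branch into runs that give pairwise different preorders on $X_j$. Later runs preserve these preorders, so all branches end in different preorders on $\Omega$. By Lemma 6 and (4),
$$\log_B|\mathrm{Reach}(\Psi)|\ge\sum_j(j-\gamma)|X_j|-o(N)\ge W_0-\gamma N-o(N).$$

A world $x$ of $0$-level $\ell$ in $\Psi$ satisfies $1+\kappa_\Psi(x)\le B^{\ell+1}$. Thus $\log_BP(\Psi)\le W_0+N$. Since $B=N^{1/c+o(1)}$, we conclude that
$$|\mathrm{Reach}(\Psi)|\ge N^{-((\gamma+1)/c+o(1))N}P(\Psi)\ge N^{-\varepsilon N}P(\Psi)$$
for all sufficiently large $N$. ∎
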